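\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}

\title{The Rank Cost of Baking in Tensor Head Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Head Averaging (THA) approximates a Volterra system of low tensor-train rank by averaging heads, each a low-rank model fitted on a few inputs. A fitted head absorbs, or ``bakes in,'' the effect of the inputs it omits. Truncating a model preserves its ranks, and we ask how much rank baking requires. Suppose that the inputs are Gaussian or mutually independent, and that those of a head can explain a fraction $a$ of the output variance. Then some head with the ranks of the true system explains at least $a^2$, and some head with $n$ times those ranks explains at least $na^2/(1+(n-1)a)$. Our main result is that this law is sharp for every $a$ and $n$, and that $a^2$ is sharp even for Gaussian white noise. Averaging need not repair the loss: there are systems on which every ensemble of well-trained heads with the true ranks stays at $a^2$, although heads with the same ranks trained in sequence approach $a$. Finally, exact baking of a system of degree $d$ and rank $\rho$ has worst-case rank $(\rho+1)^{d/2}$, up to a polynomial factor.
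\end{abstract}

\section{Introduction}

Volterra series can approximate any time-invariant system with fading memory~\cite{BC}, but a series with $p$ inputs, memory $M$ and degree $d$ has a kernel with $(pM+1)^d$ entries. Batselier, Chen and Wong~\cite{BCW} store this kernel as a tensor train (TT)~\cite{Os} and fit it with their MVMALS algorithm. To handle large $p$, Khoshnan, Petritsch and Bagley~\cite{KPB} proposed THA, which fits TT models on subsets of $k\ll p$ inputs and averages them. Each head is trained against the full output and so compensates for what it cannot see. They call this effect baking.

The saving in THA replaces a cost of order $(pM\rho)^6$ by a cost of order $(kM\rho_{\max})^6$ per head, where $\rho$ is the rank of the full model and $\rho_{\max}$ is the rank allowed to a head. No relation between these two ranks is established in~\cite{KPB}. One might expect fewer inputs to need no more rank, since setting an input to zero never raises a rank. Baking, however, averages over the omitted inputs. In a functional TT with one variable per core, such an average also preserves ranks~\cite{ZC}, but in a Volterra TT every input enters every core. We therefore ask: \emph{if the true system has low ranks, how much of the signal available to a head can a low-rank head capture?}

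Earlier studies of least squares on feature subsets~\cite{LJB,KV} impose no rank constraint. Bringmann, Ikenmeyer and Zuiddam~\cite{BIZ} showed that Boolean sums of products of affine forms give all of Valiant's class VNP. In our terms this is a conditional obstruction to exact baking at rank one, and it does not address approximation. The closest quantitative results determine the least variance of an unbiased low-rank estimate of a matrix~\cite{Ben,BCH}. Matrix arguments do not give limits on heads, because unfolding ranks describe one kernel, and many kernels define the same polynomial. A head may reorder factors, move them between cores, or use terms of higher degree. It is a commutative algebraic branching program, and lower bounds for these, such as~\cite{CKSV}, concern exact computation.

Our contributions are as follows.

\begin{enumerate}
\item \textbf{A Sharp Rank--Accuracy Law:} We determine the worst-case accuracy of a head with $n$ times the true ranks. The guarantee (Theorem~\ref{thm:guarantee}) is a direct application of Maurey's sampling argument~\cite{Pi} to randomly frozen inputs, a device from sensitivity analysis~\cite{So}. The main result (Theorem~\ref{thm:sharp}) is that it cannot be improved for any $a$ or $n$.
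\item \textbf{A Lower Bound for All Kernels:} We prove an Eckart--Young inequality for Volterra TT models of any degree, with the sum of the ranks in the role of the matrix rank (Theorem~\ref{thm:EY}).
\item \textbf{A Limit on Separate Training:} The whole loss can survive any number of heads, any choice of small subsets and any convex weights (Theorem~\ref{thm:ensemble}). Classical greedy training removes it.
\item \textbf{The Rank of Exact Baking:} We give unconditional upper and lower bounds that agree up to a polynomial factor (Theorem~\ref{thm:exact}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:head} treats one head, Section~\ref{sec:ensemble} treats ensembles, and Section~\ref{sec:exact} treats exact baking. Every proof sketched in the text is given in full in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Volterra Models and Population Norms}

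We consider one output and a stationary input with finite moments of order $2d$. Let $u\in\R^{pM}$ collect the last $M$ values of all inputs, and let $u_S$ collect those of the inputs in $S\subseteq\{1,\dots,p\}$. To isolate the effect of rank from sampling error, we use the population norm $\|h\|^2=\E\,h(u)^2$. The Euclidean norm of a vector is written $|x|$.

\begin{definition}[Ranks]
A model of degree $d\ge2$ has ranks at most $\rr=(r_1,\dots,r_{d-1})$ if it can be written as
\begin{equation}\label{eq:model}
h(u)=A_1(u)A_2(u)\cdots A_d(u),
\end{equation}
where $A_j$ is an $r_{j-1}\times r_j$ matrix of affine functions and $r_0=r_d=1$. We write $\HH_\rr(S)$ for the set of such models in the variables $u_S$, and put $m(\rr)=r_1+\dots+r_{d-1}+1$.
\end{definition}

These are exactly the functions defined by the feasible set $\mathcal T_{\le\rr}(S)$ of~\cite{KPB}. Scaling and affine substitution preserve the rank bound. Ranks add when models are added, by placing the cores in blocks.

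\subsection{Ideal and Rank-Constrained Heads}

The true system is a model $f$ with ranks at most $\rr$ and $\|f\|>0$. Independent centered output noise only adds a constant to every loss, so we omit it.

\begin{definition}[Explained Fractions]
The fraction explained by a predictor $h$ is $\RR(h)=1-\|f-h\|^2/\|f\|^2$. The ideal head on $S$ is $g_S=\E[f\mid u_S]$. For an integer $n\ge1$ we set
\[
a_S=\RR(g_S)=\frac{\|g_S\|^2}{\|f\|^2},\qquad b_S(n)=\sup_{h\in\HH_{n\rr}(S)}\RR(h).
\]
\end{definition}

Thus $a_S-b_S(n)\ge0$ is the loss caused by the rank constraint. When $\E f=0$, as in Theorems~\ref{thm:sharp} and~\ref{thm:ensemble}, $\RR$ is the usual fraction of explained variance.

\begin{assumption}[Linear Coupling]\label{ass}
The omitted inputs satisfy $u_{S^c}=\Phi u_S+\xi$, where $\Phi$ is a constant matrix and $\xi$ is independent of $u_S$.
\end{assumption}

This holds for every $S$ when the inputs are jointly Gaussian, with any covariance. It also holds for every $S$ when the inputs are mutually independent processes, with any laws.

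\section{The Accuracy of a Rank-Constrained Head}\label{sec:head}

\subsection{Freezing the Omitted Inputs}

\begin{theorem}[Accuracy Guarantee]\label{thm:guarantee}
Under Assumption~\ref{ass},
\[
b_S(n)\ \ge\ \psi_n(a_S),\qquad\text{where}\quad \psi_n(a)=\frac{na^2}{1+(n-1)a}.
\]
In particular, $b_S(1)\ge a_S^2$.
\end{theorem}

\begin{proof}
Normalize $\|f\|=1$ and write $a=a_S$. For a fixed value of $\xi$, the frozen model $f_\xi(u_S)=f(u_S,\Phi u_S+\xi)$ lies in $\HH_\rr(S)$. Independence gives
\begin{equation}\label{eq:frozen}
\E_\xi f_\xi=g_S,\qquad \E_\xi\|f_\xi\|^2=1.
\end{equation}
Let $H\in\HH_{n\rr}(S)$ be the sum of $n$ independently drawn frozen models. On average over the draws, $\langle f,H\rangle$ equals $na$ and $\|H\|^2$ equals $n+n(n-1)a$. The average of $\RR(cH)$ is therefore $2cna-c^2n(1+(n-1)a)$. At $c=a/(1+(n-1)a)$ this equals $\psi_n(a)$.
\end{proof}

\subsection{Heads as Adaptive Measurements}

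The proof above uses only block-diagonal cores, which have about $1/n$ of the available parameters. To show that a general head can do no better, we need a bound that holds for every choice of cores.

\begin{theorem}[Eckart--Young Inequality for Volterra Models]\label{thm:EY}
Let $x\sim N(0,I_D)$ and $q(x)=\sum_i\lambda_i(x_i^2-1)$, where $\lambda_1\ge\dots\ge\lambda_D\ge0$. Every model $h$ in $x$ with ranks at most $\rr$, of any degree, satisfies
\[
\|q-h\|^2\ \ge\ 2\sum_{i>m(\rr)}\lambda_i^2 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Once the row vector $A_1\cdots A_{j-1}$ is known, its product with $A_j(x)$ requires only $r_j$ linear measurements of $x$, although $A_j$ has $r_{j-1}r_j$ entries. Hence $h$ is a function of $m(\rr)$ adaptively chosen measurements. Given their values, $x$ is still standard Gaussian on a subspace of codimension $m(\rr)$. See Appendix~\ref{app:measure}.
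\end{proof}

Theorem~\ref{thm:EY} also shows that Assumption~\ref{ass} cannot be dropped. Let the included inputs be $x$, let the omitted input be $z=|x|^2-D$, and let $f=z$. Then $a_S=1$, while $b_S(n)\le m(n\rr)/D$ is arbitrarily small.

\subsection{Main Result: The Law Is Sharp}

\begin{definition}[Wide Ranks]
For $0<\delta<1/2$, the vector $\rr$ is $\delta$-wide if $\min_{1\le j<d}r_j\ge1/\delta$ and $r_1+r_{d-1}\le\delta\,m(\rr)$.
\end{definition}

A uniform cap $(\rho,\dots,\rho)$ is $\delta$-wide whenever $\rho\ge1/\delta$ and $d\ge1+2/\delta$. Wide rank vectors also exist in degree four.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $a\in(0,1)$, $n\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $\delta$-wide $\rr$.
\begin{enumerate}
\item[(i)] There is a centered system with ranks at most $\rr$, whose omitted inputs are independent of $u_S$, such that
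\[
|a_S-a|\le\varepsilon\qquad\text{and}\qquad b_S(n)\le\psi_n(a)+\varepsilon .
\]
\item[(ii)] There is such a system, driven by standard Gaussian white noise, with $|a_S-a|\le\varepsilon$ and $b_S(n)\le na^2+\varepsilon$. For $n=1$ this matches Theorem~\ref{thm:guarantee}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The system reports the energy of the included inputs $x\in\R^D$ in a subspace of dimension $L\approx m(\rr)$. The omitted inputs select the subspace, so the ideal head is the energy in all $D$ directions. For white noise, $a_S\approx L/D$, and by Theorem~\ref{thm:EY} a head captures at most about $nL/D$ of the ideal head. This gives (ii). For (i), we give $x$ a common random gain and take $D\gg L$. The ideal head then essentially reports the gain, which a constrained head must estimate from about $nL$ measurements. A conjugate prior makes the least error of that estimate explicit. See Appendices~\ref{app:systems} and~\ref{app:sharp}.
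\end{proof}

The function $a-\psi_n(a)$ is largest at $a=1/(1+\sqrt n)$. Taking the supremum over all degrees, ranks, systems and inputs satisfying Assumption~\ref{ass}, we obtain
\begin{equation}\label{eq:worst}
\sup\,\bigl(a_S-b_S(n)\bigr)=\frac1{(1+\sqrt n)^2}.
\end{equation}
The law is most severe when $a$ is small. A head whose inputs can explain $10\%$ of the variance may explain only about $1\%$ at the true ranks. Half of its share is guaranteed exactly when $n\ge(1-a)/a$, which here means nine times the true ranks. This factor enters the cost bound of~\cite{KPB} to the sixth power.

\section{Ensembles of Rank-Constrained Heads}\label{sec:ensemble}

\subsection{Separate Training}

An average of $K$ heads may have $K$ times their ranks, so one could hope that the ensemble recovers what each head loses. Call $h\in\HH_{n\rr}(S)$ \emph{$\delta$-optimal} if $\RR(h)\ge b_S(n)-\delta$. By Theorem~\ref{thm:guarantee} and the concavity of $\RR$, a convex combination of $\delta$-optimal heads with the true ranks explains at least $\sum_k\omega_ka_{S_k}^2-\delta$. The case $n=1$ of the next theorem shows that this is also sharp.

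\begin{theorem}[Averaging Need Not Recover the Loss]\label{thm:ensemble}
Let $n\ge1$, $0<a<1/n$ and $0<\varepsilon<1$. There is $\delta>0$ such that, for every $\delta$-wide $\rr$ and every even $p\ge1/\delta$, some centered system with ranks at most $\rr$ and $p$ nondegenerate Gaussian inputs has these properties.
\begin{enumerate}
\item[(i)] Every $S$ with $1\le|S|\le\delta p$ satisfies $|a_S-a|\le\varepsilon$.
\item[(ii)] For any $K$, any such subsets $S_1,\dots,S_K$, any $\delta$-optimal heads $h_k\in\HH_{n\rr}(S_k)$, and any real weights with $\sum_k|\omega_k|\le1/\varepsilon$,
\[
\RR\Bigl(\sum_{k=1}^K\omega_kh_k\Bigr)\le na^2+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The inputs are slightly noisy copies of a common source $x$, and the selecting signal is spread thinly over all of them. We give $nL$ coordinates of $x$ slightly more weight than the others. Theorem~\ref{thm:EY} then forces every well-trained head to spend its ranks on those same coordinates. See Appendix~\ref{app:ensemble}.
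\end{proof}

\subsection{Sequential Training}

The obstruction comes from fitting every head to the same target. It disappears under relaxed greedy fitting~\cite{Jo,LBW}, whose standard analysis applies here because of~\eqref{eq:frozen}.

\begin{proposition}[Sequential Heads Need No Extra Rank]\label{prop:seq}
Let $\pi$ be a distribution on subsets satisfying Assumption~\ref{ass}, and let $\bar g=\sum_S\pi(S)g_S$. Put $H_0=0$ and $\gamma_k=2/(k+1)$. At step $k$, draw $S_k\sim\pi$ independently, and fit $h_k\in\HH_\rr(S_k)$ to the target $H_{k-1}+(f-H_{k-1})/\gamma_k$, with squared error within $\eta\|f\|^2$ of the infimum. Set $H_k=(1-\gamma_k)H_{k-1}+\gamma_kh_k$. Then
\[
\E\,\RR(H_K)\ \ge\ \RR(\bar g)-\frac{4(1+\eta)}{K+3}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:seq}. The predictor $H_K$ is still a convex combination of $K$ heads with the true ranks. On the systems of Theorem~\ref{thm:ensemble} it explains nearly $a$ for large $K$, where separate training at these ranks explains at most about $a^2$.

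\section{The Rank of Exact Baking}\label{sec:exact}

By~\eqref{eq:worst}, the rank inflation needed for a fixed loss does not depend on the degree. The inflation needed for zero loss does.

\begin{theorem}[Rank of the Ideal Head]\label{thm:exact}
If $f$ has all ranks at most $\rho$ and Assumption~\ref{ass} holds, then $g_S$ has a representation whose $j$-th rank is at most $(\rho+1)^{\min(j,\,d-j)}$. Conversely, for every $\rho\ge1$ and $d\ge2$ there is such a system for which every degree-$d$ representation of $g_S$ has maximal rank at least
\[
\frac{(\rho+1)^{(d-1)/2}}{d\rho}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Split each core into an included part and an omitted part, and expand. A bond between parts of the same kind can be summed out, while a bond between different kinds leaves an index with $\rho$ values. This gives $\rho+1$ possibilities per bond. For a generic law of the omitted inputs the resulting coefficients vary freely, and a dimension count applies. See Appendix~\ref{app:exact}.
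\end{proof}

In degrees two and three, baking therefore costs at most one unit of rank.

\section{Conclusion}

Removing inputs from a low-rank Volterra system can increase the rank needed to model it. Under linear coupling, the worst-case accuracy at $n$ times the true ranks is exactly $\psi_n(a)$. At the true ranks, the explained fraction can fall to its square, for one head and for a whole separately trained ensemble.

These are worst-case statements about population loss, and sharpness is attained in the limit of wide ranks. The guarantees concern nearly optimal fits, which MVMALS is not known to find in general. One constant remains open. For Gaussian inputs and $n\ge2$, Theorem~\ref{thm:sharp}(ii) with $a=1/(2n)$ places the supremum in~\eqref{eq:worst} between $1/(4n)$ and $1/(1+\sqrt n)^2$, and we have not determined its value.

\appendix

\section{Adaptive Measurements}\label{app:measure}

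The Gaussian conditioning in the next lemma is standard in information-based complexity~\cite{TWW}. What we add is that every Volterra TT model is such a measurement scheme.

\begin{lemma}[Measurement Representation]\label{lem:measure}
Let $x=\sigma G$, where $G\sim N(0,I_D)$ and $\sigma>0$ is independent of $G$. Let $h$ have ranks at most $\rr$, and suppose $m=m(\rr)\le D$. There are orthonormal vectors $v_1,\dots,v_m$ and values $y_i=v_i^\top x$ such that:
\begin{enumerate}
\item[(a)] $v_i$ is a function of $y_1,\dots,y_{i-1}$, and $h(x)$ is a function of $y=(y_1,\dots,y_m)$;
\item[(b)] given $\sigma$, we have $y\sim N(0,\sigma^2I_m)$;
\item[(c)] given $(\sigma,y)$, we have $x\sim N(\bar x,\sigma^2\Pi)$, where $\bar x=\sum_iy_iv_i$ and $\Pi=I-\sum_iv_iv_i^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluate~\eqref{eq:model} by $w_0=1$ and $w_j=w_{j-1}A_j(x)$. Suppose that the measurements made so far determine $w_{j-1}$. Each of the $r_j$ entries of $w_j$ then has the form $\alpha+v^\top x$ with $\alpha$ and $v$ known. Treat these entries in turn. For each, measure $x$ along the normalized component of $v$ orthogonal to all earlier directions. If that component is zero, use instead the first standard basis vector whose component is nonzero. In either case the entry is now determined. This takes $r_1+\dots+r_d=m$ measurements and proves (a).

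Condition on $\sigma$, and suppose that (c) holds for the first $i-1$ measurements. The vector $v_i$ is then fixed and orthogonal to the earlier directions. So $y_i$ is conditionally $N(0,\sigma^2)$, and it is independent of the component of $x$ orthogonal to $v_1,\dots,v_i$. Induction gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EY}]
We may assume $m=m(\rr)<D$. Apply Lemma~\ref{lem:measure} with $\sigma=1$, and let $Q=\operatorname{diag}(\lambda_i)$. Then
\[
\|q-h\|^2\ \ge\ \E\operatorname{Var}(q\mid y)=\E\bigl[\,4|\Pi Q\bar x|^2+2\|\Pi Q\Pi\|_F^2\,\bigr].
\]
The range of $\Pi$ has codimension $m$. By Cauchy interlacing, the $i$-th largest eigenvalue of the compression of $Q$ to it is at least $\lambda_{i+m}\ge0$. Hence $\|\Pi Q\Pi\|_F^2\ge\sum_{i>m}\lambda_i^2$.
\end{proof}

\begin{lemma}[Random Gain]\label{lem:gain}
In Lemma~\ref{lem:measure}, let $\sigma^2=\mu/\chi^2_{\mu+2}$ with $\mu>2$. Then $\E\sigma^2=1$, and for $1\le j\le D$,
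\[
V(j):=\Bigl\|\sum_{i\le j}(x_i^2-1)\Bigr\|^2=\frac{2j(j+\mu)}{\mu-2},
\qquad
\frac{\bigl\|\E[\,|x|^2-D\mid y\,]\bigr\|^2}{V(D)}=\frac{m(D+\mu)}{D(m+\mu)}.
\]
\end{lemma}

\begin{proof}
The inverse chi-squared moments are $\E\sigma^2=1$ and $\E\sigma^4=\mu/(\mu-2)$. Hence $V(j)=j(j+2)\mu/(\mu-2)-j^2$, which is the first formula. By Lemma~\ref{lem:measure}(b) and Bayes' rule, $\sigma^2$ given $y$ has the law of $(\mu+|y|^2)/\chi^2_{\mu+m+2}$, with mean $(\mu+|y|^2)/(\mu+m)$. By part (c),
\[
\E[\,|x|^2-D\mid y\,]=|y|^2+(D-m)\frac{\mu+|y|^2}{\mu+m}-D=\frac{D+\mu}{m+\mu}\,(|y|^2-m).
\]
By part (b), $\bigl\||y|^2-m\bigr\|^2=V(m)$. The second formula follows.
\end{proof}

\section{The Extremal Systems}\label{app:systems}

Our systems have the form $z^\top Q(x)z$ with $z\in\R^s$ omitted. The output is thus a stochastic trace estimate~\cite{Hu} of the ideal head $\operatorname{tr}Q(x)$. The first lemma combines the Jordan--Wigner matrices with the syndrome map of a Hamming code.

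\begin{lemma}[Balanced Selection]\label{lem:frame}
Let $s=2^e$ with $e\ge1$, let $\kappa\in\{1,\dots,s\}$, let $L$ be a positive multiple of $L_0=\kappa2^s/s$, and put $D=sL/\kappa$. There is an $L\times s$ matrix $\Lambda(x)$, whose entries are signed coordinates of $x\in\R^D$, such that:
\begin{enumerate}
\item[(a)] each coordinate occurs exactly $\kappa$ times;
\item[(b)] for each unit vector $z$, the entries of $\Lambda(x)z$ are orthonormal linear forms in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stacking copies on disjoint variables reduces the claim to $L=L_0$ and $D=2^s$. Index the coordinates by $v\in\mathbb F_2^s$, with standard basis $\mathbf e_1,\dots,\mathbf e_s$, and define
\[
(\Gamma_jx)_v=(-1)^{v_1+\dots+v_{j-1}}\,x_{v+\mathbf e_j}.
\]
The matrices $\Gamma_j$ are symmetric, square to $I$, and anticommute. So $\sum_jz_j\Gamma_j$ is orthogonal for each unit vector $z$.

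Let $\varphi:\mathbb F_2^s\to\mathbb F_2^e$ be a linear map that sends $\mathbf e_1,\dots,\mathbf e_s$ bijectively onto the elements of $\mathbb F_2^e$. Let $J$ be the preimage of a set of $\kappa$ elements, so that $|J|=L_0$. Put $\Lambda(x)_{vj}=(\Gamma_jx)_v$ for $v\in J$. The forms in (b) are distinct rows of an orthogonal matrix. The coordinate $x_w$ occurs once for each $j$ with $w+\mathbf e_j\in J$, and there are exactly $\kappa$ such $j$.
\end{proof}

\begin{lemma}[Ranks of the Systems]\label{lem:ranks}
Suppose that $d\ge4$, that $r_j\ge2s$ for $1\le j<d$, and that $L\le\sum_{j=2}^{d-2}(r_j-2s)$. Let $\Lambda$ be an $L\times s$ matrix and $z$ an $s$-vector of affine functions, and let $C$ be a constant $s\times s$ matrix. Then $z^\top(\Lambda^\top\Lambda-C)z$ has ranks at most $\rr$. So does a sum of $L$ squares of affine functions minus a constant.
\end{lemma}

\begin{proof}
Split the rows of $\Lambda$ into blocks $\Lambda_2,\dots,\Lambda_{d-2}$, where $\Lambda_j$ has at most $r_j-2s$ rows. Put $c_2=-Cz$ and $c_{j+1}=c_j+\Lambda_j^\top(\Lambda_jz)$. Consider the vectors
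\[
w_1=z,\qquad w_j=(z,\ \Lambda_jz,\ c_j)\quad(2\le j\le d-2),\qquad w_{d-1}=c_{d-1},\qquad w_d=z^\top c_{d-1}.
\]
Each $w_j$ has at most $r_j$ entries and arises from its predecessor by multiplication with a matrix of affine functions. The last is the required polynomial. For the final claim, take $z$ to be a constant coordinate vector.
\end{proof}

\paragraph{Choice of $L$.} Fix $s$ and $\kappa$. Given a $\delta$-wide $\rr$ with $\delta$ small, let $L$ be the largest multiple of $L_0$ allowed by Lemma~\ref{lem:ranks}. Wideness gives $d\ge4$ and $d-1\le\delta\,m(\rr)$, so
\[
0\le m(\rr)-L\le1+r_1+r_{d-1}+2s(d-3)+L_0\le(2+2s+L_0)\,\delta\,m(\rr).
\]
Consequently, as $\delta\to0$ with $s,\kappa,n$ fixed, and uniformly over $\delta$-wide $\rr$,
\begin{equation}\label{eq:limits}
m(n\rr)/L\to n,\qquad d/L\to0 .
\end{equation}

\section{Full Proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

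Take $M=1$ and inputs that are independent and identically distributed in time. The included inputs are $x=\sigma G\in\R^D$, with $\E\sigma^2=1$. The omitted inputs are $z\sim N(0,I_s)$, independent of $x$. Let
\[
f(x,z)=|\Lambda(x)z|^2-L|z|^2 .
\]
By Lemma~\ref{lem:ranks}, $f$ has ranks at most $\rr$. The law of $x$ is rotation invariant, so by Lemma~\ref{lem:frame}(b), $f$ given $z$ has the law of $|z|^2\sum_{i\le L}(x_i^2-1)$. Thus $\E f=0$. Define $V(j)$ as in Lemma~\ref{lem:gain}, with $V(j)=2j$ if $\sigma=1$. From $\E|z|^4=s(s+2)$, Lemma~\ref{lem:frame}(a) and $\kappa D=sL$, we obtain
\begin{equation}\label{eq:basic}
\|f\|^2=s(s+2)V(L),\qquad g_S=\kappa(|x|^2-D),\qquad a_S=\frac{\kappa^2V(D)}{s(s+2)V(L)}.
\end{equation}
Write $m=m(n\rr)$.

\emph{Part (ii).} Take $\sigma=1$, so that $a_S=\kappa/(s+2)$. For $h\in\HH_{n\rr}(S)$, Theorem~\ref{thm:EY} gives $\|g_S-h\|^2\ge(1-m/D)\|g_S\|^2$. Since $\RR(h)=a_S-\|g_S-h\|^2/\|f\|^2$, it follows from~\eqref{eq:limits} that
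\[
b_S(n)\le a_S\,\frac mD\ \longrightarrow\ \frac{n\kappa^2}{s(s+2)}\qquad(\delta\to0).
\]
Choose $s$ large with $\kappa=\lceil as\rceil$, and then choose $\delta$ small.

\emph{Part (i).} Take $\kappa=1$ and $s>n$, so that $D=sL$. Let $\sigma$ be as in Lemma~\ref{lem:gain}, with $\mu=\theta L$ and $\theta=(1-a)/a$. For small $\delta$, \eqref{eq:limits} gives $m\le D$ and $\mu>2d$. In particular, $x$ has finite moments of order $2d$. By~\eqref{eq:basic},
\[
a_S=\frac{s+\theta}{(s+2)(1+\theta)}.
\]
Each $h\in\HH_{n\rr}(S)$ is a function of its measurement vector $y$, and $y$ is a function of $x$. Therefore $\RR(h)\le\|\E[g_S\mid y]\|^2/\|f\|^2$, and Lemma~\ref{lem:gain} yields
\[
b_S(n)\le a_S\,\frac{m(D+\mu)}{D(m+\mu)}\ \longrightarrow\ a_S\,\frac{n(s+\theta)}{s(n+\theta)}\qquad(\delta\to0).
\]
As $s\to\infty$, we have $a_S\to a$, and the last expression tends to $an/(n+\theta)=\psi_n(a)$. Again choose $s$ large and then $\delta$ small. \qed

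\subsection{Proof of Theorem~\ref{thm:ensemble}}\label{app:ensemble}

\emph{The system.} Choose $s,\kappa$ with $n\kappa<s$, so that $nL<D$, and let $\gamma>0$. Put $\lambda_i=1+\gamma$ for $i\le nL$ and $\lambda_i=1$ otherwise, and let $\Delta=\operatorname{diag}(\sqrt{\lambda_i})$. For independent standard Gaussian vectors $x\in\R^D$ and $z\in\R^s$, define
\[
Q(x)=\Lambda(\Delta x)^\top\Lambda(\Delta x)-\E\bigl[\Lambda(\Delta x)^\top\Lambda(\Delta x)\bigr],\qquad f=z^\top Q(x)z .
\]
Then $f$ is centered and has ranks at most $\rr$. By Lemma~\ref{lem:frame}(a),
\[
q:=\E[f\mid x]=\operatorname{tr}Q(x)=\kappa\sum_i\lambda_i(x_i^2-1)=q_1+q_2,
\]
where $q_1$ contains the terms with $i\le nL$.

Given $z$, the output is $|z|^2$ times the centered quadratic form of $\Delta P_z\Delta$, where $P_z$ is an orthogonal projection of rank $L$. This matrix has $L$ nonzero eigenvalues, all in $[1,1+\gamma]$. Hence $\|f\|^2$ lies between $2Ls(s+2)$ and $(1+\gamma)^2$ times that value. Also
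\[
\|q_1\|^2=2\kappa^2(1+\gamma)^2nL,\qquad \|q_2\|^2=2\kappa^2(D-nL).
\]
We may therefore fix $s$ large, $\kappa=\lceil as\rceil$ and $\gamma$ small so that, for every $L$,
\begin{equation}\label{eq:choice}
\Bigl|\frac{\|q\|^2}{\|f\|^2}-a\Bigr|\le\frac\varepsilon2,\qquad \frac{\|q_1\|^2}{\|f\|^2}\le na^2+\frac\varepsilon2 .
\end{equation}
Below, $o(\cdot)$ refers to $\delta\to0$ and is uniform in $\rr$, $p$, the subsets and the heads. Note that $\|f\|^2$ is of exact order $L$.

\emph{The inputs.} Let $x(t),\zeta_1(t),\dots,\zeta_p(t)$ be independent standard Gaussian white noises, and let $\bar\zeta$ be the mean of the $\zeta_c$. Set
\[
u_c(t)=x(t)+\delta\bigl(\zeta_c(t)-\bar\zeta(t)\bigr),\qquad z(t)=p^{-1/2}\sum_c(-1)^c\zeta_c(t).
\]
The covariance of the $p$ inputs has eigenvalues $p$ and $\delta^2$, so it is nonsingular. Since $p$ is even, $x(t)=p^{-1}\sum_cu_c(t)$ and $z(t)=(\delta\sqrt p)^{-1}\sum_c(-1)^cu_c(t)$. Take $M=D$, and let the vectors $x$ and $z$ consist of the last $D$ and the last $s$ values of these two signals. Then $f$ has ranks at most $\rr$ as a model in $u$.

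\emph{Step 1: every ideal head is close to $q$.} Let $1\le|S|\le\delta p$. Let $\mathcal G$ be generated by the windows of $x$, $\bar\zeta$ and $(\zeta_c)_{c\in S}$, so that $u_S$ is $\mathcal G$-measurable. The vector $z'=\E[z\mid\mathcal G]$ is independent of $x$ and has law $N(0,\beta I_s)$, where
\[
\beta=\frac{|S|}p+\frac{\bigl(\sum_{c\notin S}(-1)^c\bigr)^2}{p(p-|S|)}\le\frac{|S|}{p-|S|}\le2\delta .
\]
The remainder $z-z'$ is independent of $\mathcal G$ and has covariance $(1-\beta)I_s$. Hence $\E[f-q\mid\mathcal G]=z'^\top Qz'-\beta q$, which has the law of $\beta(f-q)$. It follows that $\|\E[f-q\mid u_S]\|\le2\delta\|f\|$.

Pick $c\in S$, and let $\tilde x$ be the window of $u_c$ scaled to unit variance. The Gaussian pairs $(x_i,\tilde x_i)$ are independent of one another and have squared correlation at least $1-\delta^2$. Thus
\begin{equation}\label{eq:copy}
\|q(\tilde x)-q\|\le\sqrt2\,\delta\|q\|,\qquad \|q_1(\tilde x)-q_1\|\le\sqrt2\,\delta\|q_1\| .
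\end{equation}
The first bound implies $\|\E[q\mid u_S]-q\|\le\sqrt2\,\delta\|f\|$. Altogether $\|g_S-q\|\le4\delta\|f\|$. With~\eqref{eq:choice}, this proves (i).

\emph{Step 2: every well-trained head is close to $q_1$.} Let $h\in\HH_{n\rr}(S)$ be $\delta$-optimal, and put $e=h-q_1$. By Lemma~\ref{lem:ranks}, $q_1(\tilde x)$ is a sum of $n$ members of $\HH_\rr(S)$, so it is a competitor. Therefore
\[
\|g_S-h\|^2\le\|g_S-q_1(\tilde x)\|^2+\delta\|f\|^2 .
\]
By Step 1 and~\eqref{eq:copy}, $\|q-h\|^2\le\|q_2\|^2+o(L)$. Since $q-h=q_2-e$, this reads
\begin{equation}\label{eq:up}
\|e\|^2-2\langle e,q_2\rangle\le o(L).
\end{equation}

We now flatten the spectrum, as in the matrix lower bound of~\cite{Ben,BCH}. Let
\[
q'=q_1+(1+\gamma)q_2=\kappa(1+\gamma)(|x|^2-D).
\]
The head $h$ has ranks at most $n\rr$ as a model in the standard Gaussian vector formed by the windows of $x,\zeta_1,\dots,\zeta_p$. Apply Theorem~\ref{thm:EY} to $q'$, with zero coefficients on the $\zeta$ coordinates. By~\eqref{eq:limits},
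\[
\|q'-h\|^2\ge2\kappa^2(1+\gamma)^2\bigl(D-m(n\rr)\bigr)=(1+\gamma)^2\|q_2\|^2-o(L).
\]
Since $q'-h=(1+\gamma)q_2-e$, this reads
\begin{equation}\label{eq:down}
\|e\|^2-2(1+\gamma)\langle e,q_2\rangle\ge-o(L).
\end{equation}
Subtracting~\eqref{eq:down} from $1+\gamma$ times~\eqref{eq:up} gives $\gamma\|e\|^2\le o(L)$. As $\gamma$ is fixed, $\|h-q_1\|=o(\|f\|)$.

\emph{Step 3: the ensemble.} Put $w=\sum_k\omega_k$. By Step 2 and $\sum_k|\omega_k|\le1/\varepsilon$, the ensemble is within $o(\|f\|)$ of $wq_1$, uniformly in $K$. Since $\langle f,q_1\rangle=\|q_1\|^2$,
\[
\RR(wq_1)=(2w-w^2)\frac{\|q_1\|^2}{\|f\|^2}\le\frac{\|q_1\|^2}{\|f\|^2}.
\]
Part (ii) follows from~\eqref{eq:choice} for small $\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:seq}}\label{app:seq}

Normalize $\|f\|=1$ and condition on the first $k-1$ steps. Let $\phi$ be a random frozen model on the random subset $S_k$. By~\eqref{eq:frozen}, $\E\phi=\bar g$ and $\E\|\phi-\bar g\|^2\le1$. The error $f-H_k$ is $\gamma_k$ times the residual of the $k$-th fit, and $\phi$ is a competitor in that fit. Hence
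\begin{align*}
\E\|f-H_k\|^2&\le\|(1-\gamma_k)(f-H_{k-1})+\gamma_k(f-\bar g)\|^2+(1+\eta)\gamma_k^2\\
&\le(1-\gamma_k)\|f-H_{k-1}\|^2+\gamma_k\|f-\bar g\|^2+(1+\eta)\gamma_k^2 .
\end{align*}
Taking full expectations, the numbers $E_k=(\E\|f-H_k\|^2-\|f-\bar g\|^2)/(1+\eta)$ satisfy $E_k\le(1-\gamma_k)E_{k-1}+\gamma_k^2$. Thus $E_1\le1$. If $E_{k-1}\le4/(k+2)$, then
\[
E_k\le\frac{4(k^2+k+1)}{(k+1)^2(k+2)}\le\frac4{k+3},
\]
which completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Write $x=u_S$ and pad all internal ranks to $\rho$. Under Assumption~\ref{ass}, each core is $X_j(x)+Z_j$, where $X_j$ is affine and $(Z_1,\dots,Z_d)$ is independent of $x$. For $T\subseteq\{1,\dots,d\}$, form the ordered product of the $X_j$ over each maximal interval of $T$, choose one entry from each product, and multiply these entries. Call the result a \emph{$T$-word}. It is specified by an assignment $\alpha$ of an index in $\{1,\dots,\rho\}$ to each bond in
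\[
\partial T=\{1\le i<d:\ \text{exactly one of }i,\ i+1\text{ lies in }T\}.
\]
Denote it by $W_{T,\alpha}(X)$. The empty word is $1$.

\emph{Upper bound.} Give each core its own copy of the variables, and let
\[
F(x^1,\dots,x^d)=\E_Z\prod_{j=1}^d\bigl(X_j(x^j)+Z_j\bigr).
\]
This function is affine in each $x^j$, and $g_S(x)=F(x,\dots,x)$. Every tensor has a TT representation whose ranks are its unfolding ranks~\cite{Os}. The $j$-th unfolding rank of the coefficient tensor of $F$ is the dimension spanned by the functions obtained by fixing $x^{j+1},\dots,x^d$.

Expanding the first $j$ factors shows that each such function is a linear combination of $T$-words with $T\subseteq\{1,\dots,j\}$. The map $T\mapsto\partial T$ permutes these subsets, because $i\in T$ exactly when $|\partial T\cap\{i,\dots,j\}|$ is odd. The number of words is therefore $\sum_T\rho^{|\partial T|}=(\rho+1)^j$. Arguing from the right gives the bound $(\rho+1)^{d-j}$.

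\emph{Lower bound.} Take $M=1$ and $D=(d-2)\rho^2+2\rho$. Let the entries of the $X_j$ be the $D$ distinct coordinates of $x\sim N(0,I_D)$, so that equality in norm means equality of polynomials. Let the entries of the $Z_j$ be the distinct coordinates of an independent vector $z\in\{\pm1\}^D$ with probabilities
\[
2^{-D}\Bigl(1+\sum_{J\ne\emptyset}c_J\prod_{i\in J}z_i\Bigr),\qquad\text{where }\sum_J|c_J|<1.
\]
Then $\E\prod_{i\in J}z_i=c_J$. For $f=\prod_j(X_j+Z_j)$ we have
\[
g_S=\sum_{T,\alpha}W_{T,\alpha}(X)\ \E\,W_{T^c,\alpha}(Z).
\]
On all subsets of $\{1,\dots,d\}$, the map $T\mapsto\partial T$ is two-to-one onto the sets of bonds. So there are $2(\rho+1)^{d-1}$ pairs $(T,\alpha)$.

Every word is a nonzero multilinear polynomial, and any one of its monomials determines $(T,\alpha)$. Hence the words in $X$ are linearly independent. Likewise, the expectations of the nonconstant words in $Z$ are sums over disjoint nonempty sets of the parameters $c_J$. As $c$ varies, $g_S$ therefore fills a nonempty open subset of an affine space of dimension $2(\rho+1)^{d-1}-1$.

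The degree-$d$ models in $x$ with all ranks at most $R$ are the image of a polynomial map in at most $dR^2(D+1)\le\frac32(d\rho R)^2$ parameters. They form a semialgebraic set of at most that dimension. If $R<(\rho+1)^{(d-1)/2}/(d\rho)$, this dimension is less than
\[
\tfrac32(\rho+1)^{d-1}\le2(\rho+1)^{d-1}-1 .
\]
So for almost every $c$, the ideal head has no such representation. \qed

\end{document}
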